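# On the gain from propagation in PatchMatch: sharp bounds for noise images

Claude

*Autonomous unpublished manuscript*

## Abstract

PatchMatch owes its speed to the propagation of matches between query patches. Ehret and Arias bounded its convergence time from above. We prove lower bounds that show how far their analysis can be improved. We match $s\times s$ patches between two independent binary white noise images. The database is periodic with $N$ pixels, the query has $q\le N/\log^2N$ pixels, and $s$ is at least a large constant times $\sqrt{\log N}$. Each patch keeps one candidate, which is propagated by shifts. Let $w=1+(s/\log N)^2$. With uniform random search, every sequence of propagation graphs needs order $N/(w\log^2(2w))$ iterations to find the nearest neighbor of a given patch. Propagating only in the last two iterations attains this order. If $q\le N^\kappa$ for a small absolute constant $\kappa$, the usual raster propagation takes order $N/w$ iterations, with or without additional fixed edges. In that regime the bound of Ehret and Arias gives the right time up to a constant, adding edges can cost a factor of order $\log^2w$, and the original nested random search gains at most a factor of order $\log^3(2w)$.

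## 1. Introduction

Many methods for image editing, denoising and motion estimation begin by finding, for every patch of a query image, the most similar patch of a database image. *PatchMatch* [4, 5] approximates this nearest neighbor field by alternating two steps. Each patch tests a few random candidates, and it passes its best one to adjacent patches. Later variants keep the propagation and draw candidates from hash tables [12] or KD-trees [10].

The theory of these algorithms consists of upper bounds. Barnes et al. [4] analyzed a synthetic pair of images with a common region. Arias, Caselles and Facciolo [2] proved convergence for general images. Ehret and Arias [8] sharpened that result and extended it to arbitrary propagation graphs. With uniform random search, their bound matches experiments on noise images when the database contains a copy of the query. They remark that additional edges can only improve the convergence rate, and they ask for the rate on simple models of images. We know of no earlier lower bound for PatchMatch on images without a common region.

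In this work we take two *unrelated* noise images. Overlapping patches still tend to share their best offset, so propagation helps, and we determine by how much. Let $N$ and $q$ be the numbers of pixels of the database and the query, let $s\ge C_0\sqrt{\log N}$ be the side of the patches, and put $w=1+(s/\log N)^2$. The table gives the order of the number of iterations needed to find the nearest neighbor of a given patch, with one candidate per patch. Each entry holds with probability $1-\delta$, with constants depending only on $\delta$.

| Propagation | Search | Iterations | Regime |
|---|---|---|---|
| best sequence of graphs | uniform | $N/(w\log^2(2w))$ | $q\le N/\log^2N$ |
| raster, plus any fixed edges | uniform | $N/w$ | $q\le N^\kappa$ |
| raster, plus any fixed edges | nested | between $N/(w\log^3(2w))$ and $N/w$ | $q\le N^\kappa$ |

A patch searching alone with uniform samples needs order $N$ iterations. In these regimes, propagation therefore gains only a constant factor until $s$ exceeds the order of $\log N$. The second row shows that the bound of [8] is sharp up to a constant. The first two rows together show that the remark on additional edges fails on typical inputs.

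Related phenomena are known for other algorithms. Baron and Darling [6] proved that nearest neighbor descent fails on generic rankings. For island models, Lässig and Sudholt [13] and Frahnow and Kötzing [9] designed fitness functions on which restricted communication helps. The length $s/\log N$ is the familiar size of a clump of high values of a moving sum [1, 7], and our planting argument is a coupling of the kind used in Poisson approximation [3]. The new part is the analysis of how competing candidates block each other.

We define the model in §2 and prove a lower bound for all propagation graphs in §3. In §4 we treat three specific algorithms, and in §5 we compare with [8]. The proofs are in the supplementary material that follows the references.

## 2. Patch matching on noise images

### 2.1. Notations

The query image $\mathbf A$ is defined on a square $\Omega$ with $q$ pixels and side at least $2s$. The database image $\mathbf B$ is defined on the torus $\mathbb Z_n^2$, with $N=n^2$. All pixels are independent uniform signs. Throughout we assume
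$$s\ge C_0\sqrt{\log N},\qquad q\le N/\log^2N,$$
where $C_0$ is a large absolute constant. We take $N$ sufficiently large, in terms of $\delta$ when a failure probability $\delta$ is given. The letters $c,C$ denote positive absolute constants that may change between lines, and $\kappa>0$ is a sufficiently small absolute constant.

A *node* $x$ is the position of an $s\times s$ patch $P_x\subset\Omega$. A candidate match is an *offset* $\theta\in\mathbb Z_n^2$.

**Definition 2.1 (Field and score).** *The field of $\theta$ is the array $(\mathbf A_a\mathbf B_{a+\theta})_{a\in\Omega}$. The score of a field $\xi\in\{\pm1\}^\Omega$ at $x$ is $X_x(\xi)=\sum_{a\in P_x}\xi_a$. We write $X_x(\theta)$ for the score of the field of $\theta$.*

The squared $L_2$ distance between the matched patches is $2s^2-2X_x(\theta)$. Nearest neighbors thus correspond to offsets of maximal score, which we call *best offsets*. We use three scales:
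$$\ell=\frac{s}{\log N},\qquad w=1+\ell^2,\qquad \sigma=\frac{s}{\sqrt{\log N}}.$$

Let $p(v)$ be the probability that a sum of $s^2$ independent signs is at least $v$. For $1\le K\le\sqrt N$, the *level* $u_K$ is the largest possible score with $p(u_K)\ge K/N$. About $K$ offsets reach this level at a given node.

Given a reference node $x$, we set $\rho_y=\min(\|y-x\|_\infty,s)/\ell$. The node $y$ is *far* if $\|y-x\|_\infty\ge s$, in which case $\rho_y=\log N$. Otherwise it is *near*.

### 2.2. Propagation graph

**Definition 2.2 (Schedule).** *A schedule assigns to each iteration a directed acyclic graph on the nodes, with a topological ordering. It is fixed if it is chosen in advance. A raster schedule alternates between two fixed graphs. The first contains all edges from a node to its right and lower neighbors, and the second contains all their reverses.*

Edges transmit offsets unchanged, which is the shift action of [8]. A raster schedule may contain any number of other edges.

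### 2.3. Random search

In the *uniform search*, a node draws one uniform offset per iteration, as in the noise experiment of [8].

The *nested search* is that of [4]. For $j=0,\dots,\lfloor\log_2n\rfloor$, the node draws an offset uniformly from a square of side $n_j=\lceil2^{-j}n\rceil$ around its current one. The sample with $j=0$ is uniform on the torus.

### 2.4. Algorithm

At iteration $0$ each node takes a uniform sample. In every later iteration the nodes are visited in topological order. A node first tests the current offsets of its parents, in a fixed order, and then its random samples. It accepts an offset only if its score strictly increases. This is the generic algorithm of [8] with $k=1$ and no randomized propagation.

We write $V_t(y)$ for the score held by $y$ after iteration $t$, and $\tau_x$ for the first iteration after which $x$ holds a best offset. We also put
$$g(K,t)=\max_y\mathbb P(V_t(y)<u_K).$$
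Probabilities are taken over both the images and the samples.

## 3. Lower bounds for the generic algorithm

### 3.1. Screening

A good offset for $x$ enters the computation only if some node $y$ samples it *and accepts it*. Its rank at $y$ typically grows exponentially with $\rho_y$. Once $y$ holds a better offset, it can no longer help $x$. An upper bound for the convergence of $y$ therefore gives a lower bound for that of $x$.

**Lemma 3.1 (Screening).** *There is $c_1\in(0,1/4]$ with the following property, for any schedule and either search. Let $1\le K\le N^{1/4}$ and $K_y=Ke^{c_1\rho_y}$. Let $\xi$ be the field of a uniform offset, or a uniform field. In both cases the draw is independent of the images and of the run up to iteration $t-1$. Then*
$$\alpha_K(y,t):=\mathbb P\big(X_x(\xi)\ge u_K,\ X_y(\xi)>V_{t-1}(y)\big)\le C\frac KN\Big(e^{-c_1\rho_y}+\sqrt{g(K_y,t-1)}\Big).$$

### 3.2. Point-wise lower bound

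Every node improves at least as fast as its own samples do. This already limits all schedules.

**Theorem 3.2.** *Consider the uniform search and any schedule, which may depend on both images and on earlier iterations. For $1\le K\le N^{1/4}$ and $1\le T\le N/K$,*
$$\mathbb P(V_T(x)\ge u_K)\le C\,\frac{KTw}{N}\log^2\frac{2N}{KT}+C\,\frac{Kq\log N}{N}.$$

**Corollary 3.3.** *In the same setting, for every $\delta>0$ there is $c_\delta>0$ such that*
$$\mathbb P\Big(\tau_x\le \frac{c_\delta N}{w\log^2(2w)}\Big)\le\delta .$$

## 4. Specific *PatchMatch* algorithms

### 4.1. Raster propagation

With raster propagation the nodes improve faster, so they also screen sooner. This is delicate to prove. A good offset can be blocked by a slightly better one, which is blocked in turn, and the losses may add up along a path.

We avoid following such paths. We show instead that the *first* offset to reach a given level in a small square usually exceeds that level on the whole square, and so takes all of it.

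**Lemma 4.1 (Progress of each node).** *Consider a raster schedule with uniform search and $q\le N^\kappa$. Let $t_K=N/(wK^{9/10})$ and $\gamma=1/400$. There is an absolute constant $K_0$ such that*
$$g(K,\lfloor t_K\rfloor)\le K^{-\gamma}\qquad\text{for }K_0\le K\le\sqrt N .$$

Combining this with screening removes the logarithms from Corollary 3.3.

**Theorem 4.2 (Convergence time).** *For every $\delta>0$ there are $c_\delta,C_\delta>0$ such that, for every raster schedule and every node $x$:*

1. *With either search, $\mathbb P(\tau_x\le C_\delta N/w)\ge1-\delta$.*
2. *With uniform search and $q\le N^\kappa$, $\mathbb P(\tau_x\le c_\delta N/w)\le\delta$. Moreover, with probability at least $1-\delta$, no node has held a best offset of $x$ by that iteration.*

### 4.2. Delayed propagation

Color the nodes as a checkerboard. Let $L=\lceil c_*\ell\log w\rceil$, where $c_*$ is a small absolute constant. The *delayed schedule* with horizon $T$ is as follows:

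- Iterations $1,\dots,T-2$ have no edges.
- In iteration $T-1$, each black node propagates to all white nodes at $\ell_\infty$ distance less than $L$.
- In iteration $T$, each white node propagates to the adjacent black nodes.

**Proposition 4.3.** *For every $\delta>0$ there are $C_\delta,w_\delta$ such that, if $w\ge w_\delta$ and*
$$\frac{C_\delta N}{w\log^2w}\le T\le\frac N{2w},$$
*then the delayed schedule with uniform search satisfies $\mathbb P(\tau_x\le T)\ge1-\delta$ for every $x$.*

For $w<w_\delta$, the samples of $x$ alone give $\tau_x=O_\delta(N)$ with probability $1-\delta$. Corollary 3.3 is thus sharp for all $w$.

**Corollary 4.4 (Additional edges can hurt).** *Consider the uniform search with $N\to\infty$, $q\le N^\kappa$ and $w\to\infty$. Choose $T$ with $N/(w\log^2w)\ll T\ll N/w$. For the delayed schedule, $\mathbb P(\tau_x\le T)\to1$. If the raster edges are added to its first $T-2$ iterations, then $\mathbb P(\tau_x\le T)\to0$.*

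### 4.3. The original *PatchMatch* algorithm

The nested search draws about $\log N$ samples per iteration. Those at small scales, however, keep returning to the same offsets.

**Proposition 4.5.** *Consider the nested search with any fixed schedule and $q\le N^\kappa$. For every $\delta>0$ there is $c_\delta>0$ such that*
$$\mathbb P\Big(\tau_x\le\frac{c_\delta N}{w\log^3(2w)}\Big)\le\delta .$$

In this regime, the original algorithm therefore takes order $N$ iterations when $s=O(\log N)$.

## 5. Discussion

### 5.1. Computation of the earlier bound

Let $U_z$ be the matching energy at $z$, normalized to have minimum $0$. For fixed images, Theorem 3.2 of [8] states that one iteration multiplies $\mathbb P(U_x\ge\varepsilon)$ by at most $\prod_zC(z,\varepsilon_{z,x})$. Here $C(z,e)$ is the worst case probability that the random search at $z$ stays at energy at least $e$. The levels start from $\varepsilon_{x,x}=\varepsilon$. For an ancestor $z$, the level $\varepsilon_{z,x}$ is the least energy at $z$ of an offset with $U_y\ge\varepsilon_{y,x}$ at all children $y$ of $z$.

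Take the plain raster graph, large $\ell$, and a node $x$ at distance at least $s$ from the border. By Lemma A.5, with probability $1-\delta$ a single offset is the unique best one on a square of side $L\ge c_\delta\ell$ centered at $x$.

Induction along the recursion gives $\varepsilon_{z,x}>0$ for the ancestors in this square, of which there are at least $L^2/4$. Each contributes a factor at most $1-1/N$. The bound of [8] thus certifies a time $O_\delta(N/w)$. By Theorem 4.2, for uniform search and $q\le N^\kappa$, no analysis can lower this time by more than a constant factor.

### 5.2. Additional edges

Adding edges raises the levels $\varepsilon_{z,x}$, so it does improve the *bound* of [8]. It can slow the *algorithm* because a node that receives a good match stops accepting samples that would be excellent for other nodes.

The graphs in [8] are required to be connected, but this does not affect Corollary 4.4. In the idle iterations, let all nodes propagate alternately to the bottom-right and to the top-left corner. Only these two nodes receive anything, and they can be left out of the count in the proof of Proposition 4.3. Adding the raster edges still gives a raster schedule.

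## 6. Conclusions

On unrelated noise images with uniform search, the best schedule gains a factor of order $w\log^2(2w)$ over independent search. For $q\le N^\kappa$, raster propagation gains a factor of order $w$, as the bound of [8] predicts.

The results are asymptotic, and we have not optimized $\kappa$. We do not cover images of comparable size, several candidates per patch, or searches that index the database. For the nested search, a gap of $\log^3(2w)$ remains.

## References

[1] D. Aldous. *Probability Approximations via the Poisson Clumping Heuristic*. Springer, 1989.

[2] P. Arias, V. Caselles, and G. Facciolo. Analysis of a variational framework for exemplar-based image inpainting. *Multiscale Modeling & Simulation*, 10(2):473–514, 2012.

[3] A. D. Barbour, L. Holst, and S. Janson. *Poisson Approximation*. Oxford University Press, 1992.

[4] C. Barnes, E. Shechtman, A. Finkelstein, and D. B. Goldman. PatchMatch: a randomized correspondence algorithm for structural image editing. *ACM Transactions on Graphics*, 28(3):24, 2009.

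[5] C. Barnes, E. Shechtman, D. B. Goldman, and A. Finkelstein. The generalized PatchMatch correspondence algorithm. In *ECCV*, 2010.

[6] J. D. Baron and R. W. R. Darling. K-nearest neighbor approximation via the friend-of-a-friend principle. arXiv:1908.07645.

[7] H. P. Chan. Maxima of moving sums in a Poisson random field. arXiv:0708.2764.

[8] T. Ehret and P. Arias. On the convergence of PatchMatch and its variants. In *CVPR*, 2018.

[9] C. Frahnow and T. Kötzing. Ring migration topology helps bypassing local optima. arXiv:1806.01128.

[10] K. He and J. Sun. Computing nearest-neighbor fields via propagation-assisted KD-trees. In *CVPR*, 2012.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[12] S. Korman and S. Avidan. Coherency sensitive hashing. In *ICCV*, 2011.

[13] J. Lässig and D. Sudholt. Design and analysis of migration in parallel evolutionary algorithms. *Soft Computing*, 17(7):1121–1144, 2013.

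[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

# Supplementary material

We use two classical inequalities.

- **Hoeffding [11].** A sum $\Sigma$ of $m$ variables in $[-1,1]$, independent or drawn without replacement, satisfies $\mathbb Ee^{\lambda(\Sigma-\mathbb E\Sigma)}\le e^{\lambda^2m/2}$.
- **Lévy [14].** Partial sums of independent symmetric vectors in a normed space satisfy $\mathbb P(\max_{i\le m}\|\Sigma_i\|>h)\le2\,\mathbb P(\|\Sigma_m\|>h)$.

Note that $s^2=\sigma^2\log N$, $\sigma^2=\ell s$ and $\sigma\ge\max(C_0,\ell)$. At most $Cw(1+\rho)^2$ near nodes have $\rho_y\le\rho$. Hence, for $b>0$ and $M\ge1$,
$$\sum_{y\text{ near}}\min(1,Me^{-b\rho_y})\le C_b\,w\log^2(2M).\tag{1}$$
The far nodes would add at most $qMN^{-b}$.

## A. Estimates for noise images

**Lemma A.1.** *The fields of two distinct offsets are independent and uniform on $\{\pm1\}^\Omega$.*

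*Proof.* Join each pixel $a$ of $\mathbf A$ to the pixels $a+\theta$ and $a+\theta'$ of $\mathbf B$. A cycle would place a whole coset of the subgroup generated by $\theta-\theta'$ inside $\Omega$. This is impossible, since $\Omega$ has side at most $n/2$. The graph is therefore a forest, and products of independent uniform signs along the edges of a forest are independent and uniform. ∎

**Lemma A.2.** *There is $c_0>0$ such that, for $1\le K\le K'\le\sqrt N$ and $h\ge0$,*
$$K/N\le p(u_K)\le2K/N,\qquad c_0\sigma\log N\le u_K\le2\sigma\log N,$$
$$c\sigma\log\frac{K'}{2K}\le u_K-u_{K'}\le C\sigma\log\frac{2K'}K,$$
$$p(u_K-h)\le C\frac KNe^{Ch/\sigma},\qquad p(u_K+h)\le C\frac KNe^{-ch/\sigma}.$$
*Moreover, a score $v\le3\sigma\log N$ has probability $\pi(v)\le Cp(v)/\sigma$.*

*Proof.* The ratio $\pi(v+2)/\pi(v)=(s^2-v)/(s^2+v+2)$ is decreasing. It is at least $1-9/\sigma$ for $v\le4\sigma\log N$. Summing $\lfloor\sigma\rfloor$ consecutive terms gives $p(v)\ge c\sigma\pi(v)$ for $v\le3\sigma\log N$. In this range, a step of $2$ thus lowers $\log p$ by at most $C/\sigma\le\log2$.

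Hoeffding's inequality gives $u_K\le2\sigma\log N$, and then $p(u_K)\le2K/N$ follows. Since $p(0)\ge1/2$ and $p(u_K)\le2N^{-1/2}$, counting steps gives $u_K\ge c_0\sigma\log N$.

For $v\ge0$, monotonicity of the ratio gives $p(v+2)\le(1-v/s^2)p(v)$. Above $c_0\sigma\log N$, a step therefore lowers $\log p$ by at least $c_0/\sigma$. The remaining claims follow by counting steps. ∎

Let $Z_y(K)$ be the number of offsets with $X_y\ge u_K$. Its mean lies in $[K,2K]$, and by Lemma A.1 its variance is at most its mean. Chebyshev's inequality gives
$$\mathbb P(Z_y(K)=0)\le1/K.\tag{2}$$
By iteration $t<N$, a node has drawn $t+1$ uniform samples. For any schedule and either search, it follows that
$$g(K,t)\le\frac4K+e^{-(t+1)K/(2N)}\le\frac{6N}{(t+1)K}.\tag{3}$$

**Lemma A.3.** *If $c_1$ is small enough and $K\le N^{1/4}$, a uniform field satisfies*
$$\mathbb P(X_x\ge u_K,\ X_y\ge u_{K_y})\le C(K/N)e^{-c_1\rho_y}.$$

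*Proof.* If $y$ is far, the two scores are independent and $p(u_{K_y})\le2N^{-1/2}\le2e^{-c_1\rho_y}$.

Let $y$ be near, at distance $r=\rho\ell$. We may assume that $\rho$ exceeds a large constant. Put $\Delta=c_0\rho\sigma/4$. For small $c_1$, Lemma A.2 gives $u_{K_y}\ge u_K-\Delta$ and $p(u_K+\Delta)\le C(K/N)e^{-c\rho}$.

It remains to condition on $X_x=v\in[u_K,u_K+\Delta)$. Each of $P_x\setminus P_y$ and $P_y\setminus P_x$ has between $rs$ and $2rs$ pixels. The conditional mean of $X_y$ is therefore at most
$$v-\frac rs v\le u_K+\Delta-c_0\rho\sigma=u_K-3\Delta .$$
The difference $X_y-v$ consists of two independent sums, one of them drawn without replacement. By Hoeffding's inequality, it exceeds its mean by $2\Delta$ with probability at most $e^{-\Delta^2/(2rs)}=e^{-c\rho}$. ∎

Let $S$ be a square of nodes of side $L\le s/2$. Its *core* is $\bigcap_{z\in S}P_z$. Let $X_{\rm core}$ be the sum of the field over the core, and let $Y=\max_{z\in S}|X_z-X_{\rm core}|$. Any two scores on $S$ differ by at most $2Y$.

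**Lemma A.4.** *If $L=\lambda\ell$, a uniform field satisfies*
$$\mathbb P\big(\max_SX\ge u_K,\ Y>\mu\sigma\big)\le C\frac KN\exp(C\lambda-c\mu^2/\lambda).$$

*Proof.* The part of $P_z$ outside the core consists of four side rectangles and four corner rectangles. As $z$ varies, each of the eight sums is a partial sum, with one or two parameters, of a fixed array of at most $Ls$ signs. Lévy's inequality in each direction, followed by Hoeffding's, gives
$$\mathbb P(Y>h\sigma)\le64e^{-h^2/(128\lambda)}.$$
The variables $Y$ and $X_{\rm core}$ are independent. By symmetry of $X_z-X_{\rm core}$, we have $\mathbb P(X_{\rm core}\ge v)\le2p(v)$. The probability in the statement is thus at most
$$2\,\mathbb E[p(u_K-Y);\,Y>\mu\sigma]\le C\frac KN\,\mathbb E[e^{CY/\sigma};\,Y>\mu\sigma].$$
The Cauchy–Schwarz inequality and the tail bound finish the proof. ∎

**Lemma A.5.** *For every $\delta>0$ there are $\eta\in(0,1)$ and $\ell_\delta\ge2\eta^{-3}$ such that the following holds for $\ell\ge\ell_\delta$. Given a square $S$ of side $\lceil\eta^3\ell\rceil$, with probability at least $1-\delta$ a single offset is the unique best offset at all nodes of $S$.*

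*Proof.* Fix $x\in S$, a best offset $\theta^*$ at $x$, and $K=4/\delta$. By (2) and Hoeffding's inequality, $u_K\le X_x(\theta^*)\le3\sigma\log N$ except with probability $\delta/4+N^{-3}$.

Choose $K'=CK$ with $u_{K'}\le u_K-2\sigma$. By Lemma A.4, except with probability $CKe^{-c/\eta}$, every offset reaching $u_{K'}$ somewhere on $S$ has $Y\le\eta\sigma$.

Suppose that $\theta\ne\theta^*$ scores at least as much as $\theta^*$ at some node of $S$. Then both offsets reach $u_{K'}$ there, so $0\le X_x(\theta^*)-X_x(\theta)\le4\eta\sigma$. By Lemmas A.1 and A.2, the expected number of such pairs is at most
$$N^2\cdot\frac{2K}N\cdot(2\eta\sigma+1)\cdot\frac{CK}{\sigma N}\le CK^2(\eta+1/\ell).$$
Choose $\eta$ small, and then $\ell_\delta$ large. ∎

## B. Proofs for §3

*Proof of Lemma 3.1.* On the event considered, either $X_y(\xi)\ge u_{K_y}$ or $V_{t-1}(y)<u_{K_y}$. Lemma A.3 covers the first case.

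If $\xi$ is the field of a uniform offset, the second case has probability at most
$$N^{-1}\,\mathbb E\big[Z_x(K);\,V_{t-1}(y)<u_{K_y}\big].$$
Apply Cauchy–Schwarz with $\mathbb EZ_x(K)^2\le6K^2$. If $\xi$ is an independent field, the second case has probability at most $2(K/N)g(K_y,t-1)$. ∎

*Proof of Theorem 3.2.* If $V_T(x)\ge u_K$, some node has accepted one of its own samples with $X_x\ge u_K$. The initial samples contribute at most $2Kq/N$.

For a near node, Lemma 3.1 and (3) give
$$\alpha_K(y,t)\le C\frac KN\min\Big(1,\sqrt{N/(tK)}\;e^{-c_1\rho_y/2}\Big).$$
Summing over $y$ with (1), and then over $t\le T$, gives the first term of the theorem.

A far node $y$ accepts its sample at iteration $t$ only if this sample strictly beats its $t$ earlier ones. By exchangeability, this has probability at most $1/(t+1)$. The event depends only on the samples, on $\mathbf B$, and on $\mathbf A$ restricted to $P_y$. Given these, the score of the sample at $x$ is a sum of independent uniform signs. The far nodes thus contribute at most $CKq\log N/N$. ∎

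*Proof of Corollary 3.3.* Take $K=3/\delta$. By (2), the best score at $x$ is at least $u_K$ except with probability $\delta/3$. For $T=\lfloor c_\delta N/(w\log^2(2w))\rfloor$, the bound of Theorem 3.2 is at most $CKc_\delta\log^2(2/c_\delta)+o(1)$. Choose $c_\delta$ small. ∎

## C. Planting an offset

Assume $q\le N^\kappa$ and a fixed schedule. Draw a uniform offset $\theta^\circ$ and a uniform field $\xi$, independently of each other and of everything else. Define $\mathbf B^\xi$ by setting
$$\mathbf B^\xi_{a+\theta^\circ}=\mathbf A_a\xi_a\qquad(a\in\Omega)$$
and keeping the other pixels of $\mathbf B$. With the same random choices, perform the *null run* on $(\mathbf A,\mathbf B)$ and the *planted run* on $(\mathbf A,\mathbf B^\xi)$.

The null run is independent of $(\theta^\circ,\xi)$. The planted run has the original law and is independent of $\theta^\circ$, whose field is $\xi$. Hence, for any property of an offset in a run,
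$$\mathbb E\,\#\{\text{offsets with the property}\}=N\,\mathbb P(\theta^\circ\text{ has it in the planted run}).\tag{4}$$

Say that $\theta$ *overlaps* $\theta^\circ$ if $\Omega+\theta$ meets $\Omega+\theta^\circ$. There are at most $4q$ such offsets, including $\theta^\circ$. Put $t_0=\lceil N^{2/3}\rceil$. The coupling is *clean* if:

1. The null run samples no overlapping offset up to iteration $t_0$.
2. In the null run, $V_{t_0}\ge u_{\sqrt N}$ at all nodes.
3. No overlapping offset reaches $u_{\sqrt N}$ at any node, in $\mathbf B$ or in $\mathbf B^\xi$, except possibly $\theta^\circ$ in $\mathbf B^\xi$.

**Lemma C.1.** *Conditionally on any value of $\xi$, the coupling is clean with probability at least $1-N^{-1/7}$. If it is clean, the two runs coincide until $\theta^\circ$ is first accepted in the planted run. No other overlapping offset is ever accepted in either run.*

*Proof.* The three conditions fail with probabilities at most $Cq^2N^{-1/3}\log N$, $6qN^{-1/6}$ and $Cq^2N^{-1/2}$. The second bound uses (3), and the third uses Lemma A.1. Their sum is at most $N^{-1/7}$ for small $\kappa$.

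Offsets that do not overlap $\theta^\circ$ have the same scores in both runs. The runs therefore agree up to $t_0$. After that, every accepted score exceeds $u_{\sqrt N}$, and condition 3 applies. ∎

## D. Proofs for §4.1

Put $c_2=c_1\gamma/2$. Suppose that the conclusion of Lemma 4.1 holds at rank $K_y$. Splitting the sum at $\lfloor t_{K_y}\rfloor$ in Lemma 3.1 gives
$$\sum_{t\le T}\alpha_K(y,t)\le C\frac KN\Big(Te^{-c_2\rho_y}+\min(T,\,t_Ke^{-c_2\rho_y})\Big).\tag{5}$$

### Proof of Lemma 4.1

If $K\ge\max(K_0,w^{20})$, then (3) gives
$$g(K,\lfloor t_K\rfloor)\le6wK^{-1/10}\le K^{-\gamma}.$$
We proceed by downward induction. Let $K_0\le K<w^{20}$, and assume the conclusion for all ranks in $[K^2,\sqrt N]$. Note that $K\le N^{20\kappa}$. No constant below depends on $K_0$.

Fix a node $x$ and put
$$u=u_K,\qquad\eta=K^{-1/200},\qquad T_1=\lfloor t_K\rfloor,\qquad T_0=T_1-2q\ge t_K/2 .$$
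Let $S$ be a square of side $L=\lceil\eta^3\ell\rceil$ containing $x$. Since $w>K^{1/20}$, we have $\eta^3\ell\ge1$ and $\eta\sigma\ge1$.

Call a field *high* if $\max_SX\ge u$. Call it *regular* if $Y\le\eta\sigma$ and $X_{\rm core}\le3\sigma\log N$. By Lemma A.4 and Hoeffding's inequality,
$$N\,\mathbb P(\xi\text{ is high and not regular})\le CKe^{-c/\eta}+N^{-3}\le1/K.\tag{6}$$
Choose $K'=CK$ with $u_{K'}\le u-2\sigma$, and let $H=\{X_x(\xi)\ge u_{K'}\}$. This event contains all high regular fields, and all fields with $\min_SX\ge u$. Also $N\mathbb P(H)\le CK$.

**Step 1: some offset arrives.** Say that an offset is *first* if it is the first to give a node of $S$ a score of at least $u$. In the planted run, define:

- $F$: the offset $\theta^\circ$ is first, and this happens by iteration $T_0$.
- $G$: the offset $\theta^\circ$ is first, and $V_{T_1}(x)\ge u$.

At most one offset is first. By (4), $N\mathbb P(G)=\mathbb P(V_{T_1}(x)\ge u)$. Likewise, $N\mathbb P(F)$ is the probability that some node of $S$ reaches $u$ by iteration $T_0$.

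By Chebyshev's inequality, $\sum_{y\in S}Z_y(K)\ge L^2K/2$ except with probability $4/K$. Moreover, $T_0L^2K/N\ge\eta^6K^{1/10}/4$. The samples drawn in $S$ therefore give
$$N\mathbb P(F)\ge1-4/K-e^{-K^{0.07}/8}\ge1-5/K.\tag{7}$$

**Step 2: exceptional events.** Let $\Lambda=4/c_2$, and call $\{y:\rho_y\le\Lambda\log K\}$ the *ball*. For small $\kappa$ it contains only near nodes, so its size is at most $Cw\log^2K$. Let $E$ be the union of the following events:

- (a) The coupling is not clean.
- (b) The offset $\theta^\circ$ is sampled at an iteration $t\ge1$, and the null run changes some offset during iterations $t,\dots,t+2q$.
- (c) The offset $\theta^\circ$ is sampled twice in the ball during iterations $1,\dots,T_1$.
- (d) A node $y$ outside the ball samples $\theta^\circ$ at an iteration $1\le t\le T_1$, and $X_y(\xi)>V_{t-1}(y)$ in one of the two runs.

Given $\xi$, event (a) has probability at most $N^{-1/7}$.

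Every change strictly increases a score, so the null run makes at most $qs^2$ changes. As $\theta^\circ$ is independent of this run, event (b) has probability at most $3q^4/N$.

Event (c) has probability at most $(CwT_1\log^2K/N)^2\le CK^{-9/5}\log^4K$. Events (b) and (c) are independent of $\xi$.

For (d), the sample of $y$ at iteration $t$ equals $\theta^\circ$ with probability $1/N$, independently of $\xi$ and of the earlier iterations. Thus $N\mathbb P(H\cap\text{(d)})$ is at most the sum of both versions of $\alpha_{K'}(y,t)$, over $y$ outside the ball and $t\le T_1$. These nodes have $K'_y\ge K^2$, so (5) applies. Together with (1), it bounds the sum by
$$C\frac{K^{1/10}}w\sum_{\rho_y>\Lambda\log K}e^{-c_2\rho_y}\le C\frac{K^{1/10}}{w}K^{-2}\big(w+qN^{-c_2/2}\big)\le\frac CK .$$
For small $\kappa$ and large $K_0$, we conclude that
$$N\,\mathbb P(H\cap E)\le K^{-1/2}.\tag{8}$$

**Step 3: a monotone event.** Define the *flood* of $\xi$ from $(y,t)$ as follows. Keep only the nodes $z$ with $X_z(\xi)>V_{t-1}(z)$ in the null run. The flood consists of the kept nodes that can be reached from $y$ through kept nodes, along edges of the two graphs. It is empty if $y$ is not kept.

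Let $I$ be the event that some node $y$ samples $\theta^\circ$ at an iteration $1\le t\le T_0$ such that:

- in the null run, $V_{t-1}<u$ on $S$;
- the flood from $(y,t)$ contains a node $z\in S$ with $X_z(\xi)\ge u$.

The function $f(\xi)=\mathbb P(I\mid\xi)$ is non-decreasing in every coordinate of $\xi$. It vanishes unless $\xi$ is high. We claim that, outside $E$,
$$F\implies I,\qquad\qquad I\text{ and }\min_SX(\xi)\ge u\implies G.\tag{9}$$

By (c) and (d), up to $T_1$ at most one sample $(y,t)$ of $\theta^\circ$ can be accepted in the planted run or have a nonempty flood. By Lemma C.1, the two runs agree before this sample.

Scores never decrease, so every node that holds $\theta^\circ$ by iteration $T_1$ belongs to the flood from $(y,t)$. This proves the first implication.

Now assume $I$. By (b), the null run is constant during iterations $t,\dots,t+2q$. In particular, no parent in either graph holds an offset that would improve its child. All samples of this period are rejected in the null run. Apart from $(y,t)$, they are also rejected in the planted run, by Lemma C.1, (c) and (d).

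During this period, each node of the planted run thus holds either its old offset or $\theta^\circ$, and never gives up $\theta^\circ$. Every two iterations, $\theta^\circ$ gains a node until it occupies the whole flood.

If $\min_SX(\xi)\ge u$, all nodes of $S$ are kept. The flood meets $S$, so by the raster edges it contains $S$. Hence $\theta^\circ$ is first, and it reaches $x$ by iteration $t+2q\le T_1$. This proves (9).

**Step 4: the first offset has a margin.** Let $j=\lceil\eta\sigma\rceil$. Given a regular field $\xi$, choose uniformly $j$ of its negative entries in the core and make them positive. There are enough such entries, because the core has $m\ge\sigma^2\log N/4$ pixels. Call the result $\xi'$.

All scores on $S$ increase by $2j$. If $\xi$ is high, then $\min_SX(\xi')\ge u$. Consequently,
$$f(\xi)\le f(\xi')\,\mathbf 1\{\min_SX(\xi')\ge u\}.$$

Consider a possible outcome $\xi'$ with $k$ positive entries in the core. It satisfies $2k-m\le4\sigma\log N$. The probability of obtaining it, divided by its uniform probability, is at most
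$$\binom kj\Big/\binom{m-k+j}j\le\Big(\frac k{m-k}\Big)^j\le(1+C/\sigma)^j\le1+C\eta .$$
Therefore
$$\mathbb P(I,\ \xi\text{ regular})\le(1+C\eta)\,\mathbb P\big(I,\ \min_SX(\xi)\ge u\big).\tag{10}$$

**Conclusion.** The event $F$ requires $\xi$ to be high. Combining (6)–(10) gives
$$1-\frac5K\le N\mathbb P(F)\le\frac1K+K^{-1/2}+(1+C\eta)\big(N\mathbb P(G)+K^{-1/2}\big).$$
Thus $\mathbb P(V_{T_1}(x)<u)\le CK^{-1/200}$. This is at most $K^{-\gamma}$ when $K_0$ is large, which completes the induction. ∎

### Proof of Theorem 4.2

*Part 1.* If $\ell<\ell_{\delta/2}$, the uniform samples of $x$ suffice. Otherwise, apply Lemma A.5 with $\delta/2$ to a square $S$ containing $x$.

On the event of that lemma, the common best offset is never dropped in $S$. Once it is sampled there, a forward pass carries it to the bottom-right corner of $S$. The next backward pass carries it to all of $S$. The probability that it is not sampled in $S$ within $t$ iterations is at most $e^{-t|S|/N}$, and $|S|\ge\eta^6w/2$.

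*Part 2.* Take $K=\max(K_0,3/\delta)$ and $T=\lfloor c_\delta N/w\rfloor$. The probability that some node holds an offset with $X_x\ge u_K$ by iteration $T$ is at most
$$\frac{2Kq}N+\sum_y\sum_{t\le T}\alpha_K(y,t).$$
By Lemma 4.1, (5) holds for every $y$. Since $t_K\le N/w$, (1) bounds this expression by $CKc_\delta\log^2(2/c_\delta)+o(1)$. Choose $c_\delta$ small and use (2). ∎

## E. Proofs for §4.2

*Proof of Proposition 4.3.* First let $x$ be white, and let $S$ be a square of side $L$ containing it. Take $K=4/\delta$ and a best offset $\theta^*$ at $x$. By (2), $X_x(\theta^*)\ge u_K$ except with probability $\delta/4$.

By Lemma A.2 there is an absolute $c_3>0$ such that, for large $w$,
$$u_K-2c_3\sigma\log w\ge u_{\sqrt w}.$$
Apply Lemma A.4 with $\mu=c_3\log w$ and $\lambda=L/\ell\le2c_*\log w$. If $c_*$ is small enough, then except with probability $CK/w$ every offset reaching $u_K$ on $S$ has $Y\le\mu\sigma$. On these events, $\theta^*$ scores at least $u_{\sqrt w}$ throughout $S$.

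Since $\mathbb EZ_y(\sqrt w)\le2\sqrt w$, Markov's inequality shows that at least $L^2/6$ black nodes of $S$ have $Z_y(\sqrt w)\le w$, except with probability $C/\sqrt w$.

Fix images with all these properties, and consider such a node $y$. When it propagates, it has drawn $T$ samples and received nothing. It holds $\theta^*$ if one sample equals $\theta^*$ and all the others score below $u_{\sqrt w}$. This has probability at least
$$\frac TN\Big(1-\frac wN\Big)^{T-1}\ge\frac T{2N}.$$
These events are independent for different $y$. The probability that none occurs is at most $e^{-TL^2/(12N)}\le e^{-cC_\delta}$. If one occurs, $x$ is offered $\theta^*$ in iteration $T-1$. For large $C_\delta$ and $w_\delta$, the total failure probability is at most $\delta$.

If $x$ is black, apply this result with $\delta/2$ to an adjacent white node. By Lemma A.5, the two nodes have the same unique best offset except with probability $\delta/2$. It is passed to $x$ in iteration $T$. ∎

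*Proof of Corollary 4.4.* The first claim is Proposition 4.3. After the edges are added, the first $T-2$ iterations follow a raster schedule. By Theorem 4.2, with probability tending to one, no node holds a best offset of $x$ during these iterations. The last two iterations draw at most $2q$ samples. By (2), one of them is a best offset of $x$ with probability at most $1/K+4Kq/N$, for every fixed $K$. ∎

## F. Proof for §4.3

*Proof of Proposition 4.5.* Take $K=3/\delta$, $H=\{X_x(\xi)\ge u_K\}$ and $T\le N/2$. Let $D$ be the number of distinct offsets that the null run samples at pairs $(y,t')$ with $2\le t'\le T$ and $X_y(\xi)>V_{t'-1}(y)$.

The offset $\theta^\circ$ is uniform and independent of the null run and of $\xi$. By (4) and Lemma C.1,
$$\mathbb P(V_T(x)\ge u_K)\le2K\big(N^{-1/7}+\mathbb E[D\mid H]/N\big).\tag{11}$$

Split the iterations into blocks $(t,2t]$ with $t=1,2,4,\dots$ and $t<T$. A node $y$ contributes to $D$ in such a block only if $X_y(\xi)>V_t(y)$. By Lemma 3.1 and (3), this event has conditional probability at most
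$$C\min\Big(1,\sqrt{N/t}\;e^{-c_1\rho_y/2}\Big).\tag{12}$$

Let $R$ be the number of offsets that score strictly more at $y$ than each of its first $t+1$ uniform samples. Then $\mathbb P(R\ge i)\le(1-i/N)^{t+1}$, so $\mathbb ER\le N/t$.

From the end of iteration $t$ on, $y$ holds at most $R+1$ distinct offsets. The number of distinct offsets it samples in the block is therefore at most
$$\sum_j\min\big(t,(R+1)n_j^2\big)\le Ct\log\frac{2(R+1)N}t .$$
By Jensen's inequality, the $L^2$ norm of this quantity is at most $Ct\log(2N/t)$. It is independent of $\xi$.

Apply Cauchy–Schwarz with (12), sum over $y$ using (1), and then sum over the blocks. This gives
$$\mathbb E[D\mid H]\le CTw\log^3(2N/T)+CqN^{1-c_1/4}.$$
The last term is $o(N)$ for small $\kappa$. With $T=\lfloor c_\delta N/(w\log^3(2w))\rfloor$, the right side of (11) is at most $CKc_\delta\log^3(2/c_\delta)+o(1)$. Choose $c_\delta$ small and use (2). ∎
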